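# Agentic Transformers Provably Learn to Prune: Tree Search at the Entropy Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A search agent with limited time must decide which branches to skip. Yang, Huang, Liang and Chi (2026) showed that a two-head transformer learns depth-first search (DFS) in a hidden $k$-ary tree, and that it can rank branches when the goal prior $p$ is imbalanced. Ranked or not, DFS needs order $k^L$ steps at depth $L$. We show that the same transformer can be exponentially faster. First, we construct weights under which finished subtrees cancel in the attention output, so that one head reads off the log-probability of the current path. The resulting agent finds the goal in $\exp(LH(p)+O(\sqrt L))$ steps, where $H$ is Shannon entropy, and no policy has a smaller exponent. Next, we prove that projected policy gradient with a curriculum on the discount reaches this exponent in $\mathrm{poly}(L)$ iterations. Training starts from a DFS agent that does not know $p$, and the learned branch costs transfer to all greater depths. Finally, we show that the speedup requires large value weights, and we determine the weight exponent needed to reach the entropy limit.

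## 1 Introduction

Backtracking lets an agent visit every leaf of a tree. Large search problems also require it to abandon subtrees that are unlikely to repay the effort. Classical algorithms do this by storing a score for the current path, lowering it on the way down and restoring it on the way up (Fano, 1963; Harvey and Ginsberg, 1995).

Yang et al. (2026) introduced a model in which search by a transformer can be analyzed exactly. An agent walks through a hidden tree, sees only local observations, and is rewarded at one leaf. They prove that policy gradient learns DFS when goals are balanced. For imbalanced goals they show that *ranked DFS*, which tries likelier children first, is the fastest policy that never fails. They also show that it maximizes the discounted return when $1-\gamma=O(\min_j p_j^L)$.

Ranking, however, saves only a constant factor: one wrong turn at the root costs a whole subtree. An agent allowed a small failure probability could skip almost the entire tree. But the two-head transformer seems unable to tell where to do so. It has no positional encoding, no feed-forward layer and no scratchpad. The current path is at most $L$ moves, scattered among exponentially many moves made in subtrees it has already left. This leads to our question:

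> *Can the two-head transformer search in less than exhaustive time, and can it learn to do so from terminal reward?*

### 1.1 Our Contributions

We answer both parts affirmatively, in the same environment and with the same architecture.

- **A transformer construction for pruning.** For a suitable traversal, the log-probability of the current path is a linear function of the histogram of all past actions. The transformer uses this to find any goal of probability at least $\delta$ in $O(1/\delta)$ steps, on every full tree (Theorem 1). Its discounted return matches the optimum over all policies throughout the critical window of discounts, where the return of ranked DFS tends to zero (Corollary 1).

- **A policy-gradient guarantee at the entropy limit.** We train one row of the value matrix, starting from a DFS agent. After $O(L^9)$ iterations the search time has fallen from order $k^L$ to $\exp(LH+O(\sqrt{L\ln L}))$ (Theorem 2). For $p=(0.9,0.1)$ this replaces $2^L$ by about $1.39^L$.

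- **Depth generalization.** After a prior-independent rescaling, costs learned at depth $L$ give exponent $H+O(\sqrt{\ln L/L})$ at every greater depth (Theorem 3).

- **A trade-off between weights and search time.** If attention treats node names symmetrically, value weights of size $e^{o(L)}$ force $k^{L-o(L)}$ steps. Weights of size $e^{LH\pm o(L)}$ are necessary and sufficient for the entropy limit (Theorems 1 and 4).

### 1.2 Related Work

**Search guided by a prior.** Finding a target in time about inverse to its probability goes back to Levin (1973); see Orseau et al. (2018) for trees. The nodes above a probability threshold form the Tunstall–Khodak tree of source coding (Drmota et al., 2010), and we use the standard bound on its size. The entropy limit and its Gaussian correction are also classical (Strassen, 1962; Kontoyiannis and Verdú, 2014). Our contribution is that this transformer can attain the limit and that policy gradient finds the weights.

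**Transformer mechanisms for search.** Kim et al. (2026) simulate bandit-guided tree search with hard-attention transformers of 3 and 12 layers. Ma and Sojoudi (2026) construct and train a two-layer transformer for DFS on a graph given in the prompt. Their backtracking head identifies the parent node by letting finished excursions cancel under linear attention. This is the closest precedent for Lemma 1, which recovers a statistic of the whole path from action counts alone. Counting by uniform attention appears in Bhattamishra et al. (2020) and Yao et al. (2021). Theorem 4 builds on the observation of Hahn (2020) that a few tokens have little influence in a long context.

**RL training dynamics.** Ran-Milo et al. (2026) and Huang et al. (2026) analyze outcome-based training of transformers on chain traversal and compositional reasoning. Wei and Kim (2026) show that a length penalty teaches a bigram policy to backtrack when targets are uniform. None of these works concerns pruning. Perdomo et al. (2021) use a discount curriculum in control, run in the opposite direction. Our ascent argument is in the spirit of weak quasi-convexity (Hardt et al., 2018).

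**Notation.** Let $[k]=\{1,\dots,k\}$ and $\sigma(s)=1/(1+e^{-s})$. We identify nodes with words over $[k]$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. Set
$$p(u)=\prod_i p_{u_i},\qquad H=\sum_jp_j\ln\frac1{p_j},\qquad V=\sum_jp_j\ln^2p_j-H^2 .$$
We assume $k\ge2$ and $p_j\ge\rho>0$ for all $j$. Hence $\ln(1/p_j)$ and $H$ lie in $[\rho,\ln(1/\rho)]$. Positive constants $c,C$ may change from line to line. They depend only on $k$, $\rho$ and, in the training results, the accuracy $\epsilon$.

## 2 Pruned Tree Search via Reinforcement Learning

We recall the model of Yang et al. (2026) and then give the construction.

### 2.1 Tree Search via RL

**Environment setup.** The environment is a full $k$-ary tree whose nodes carry distinct random names. A leaf $g$ is the goal with probability $p(g)$, independently of the names. The agent starts at the root. At step $h$ it sees the name $n_h$ of its node and a label $y_h$, which is $0$ at an internal node, $\times$ at a wrong leaf and $\checkmark$ at the goal.

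It then picks $a_h\in\mathcal A=[k]\cup\{\mathtt{up}\}$, where $j\in[k]$ moves to child $j$. The episode ends at the goal or after an illegal action. The illegal actions are going up at the root, going down at a leaf, and repeating an action at a node. In particular, a subtree that has been left cannot be re-entered. We write $\mathcal P_L$ for this environment on the perfect tree of depth $L$.

**Objective.** Let $T$ be the number of actions taken to reach the goal, with $T=\infty$ on failure. For $\gamma\in(0,1)$, the discounted return is $J_\gamma=\mathbb E[\gamma^{T-1}]$. Two elementary bounds serve as benchmarks.

**Proposition 1 (limits of search).** *On $\mathcal P_L$:*

1. *Every policy satisfies $\Pr(T\le S)\le\Pr(p(g)\ge e^{-x})+Se^{-x}$ for all $S,x>0$.*
2. *Every policy that succeeds almost surely, including ranked DFS, satisfies $\Pr(T\le k^d)\le(1-\rho)^{L-d}$ for all integers $0\le d\le L$.*

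To succeed with probability $1/2$, any policy therefore needs $\exp(LH-O(\sqrt L))$ steps, and ranked DFS needs $\Omega(k^L)$ steps. The proof is in Appendix B.

### 2.2 Transformer Architecture

With orthonormal embeddings, the model is described by four matrices, which can take arbitrary values. The attention matrices are $A_B$ and $A_C$, and the value matrices are $A_P$ and $A_Q$. Let $n_0=a_0=0$ be a filler token. The policy is $\pi_h=\mathrm{softmax}(\phi_h)$, where
$$
\phi_h=\frac{\sum_{i=0}^{h-1}e^{A_B(n_i,n_h)}A_P(:,a_i)}{\sum_{i=0}^{h-1}e^{A_B(n_i,n_h)}}
+\frac{\sum_{i=1}^{h}e^{A_C(y_i,y_h)}A_Q(:,y_i)}{\sum_{i=1}^{h}e^{A_C(y_i,y_h)}}\in\mathbb R^{\mathcal A}. \tag{1}
$$
The two terms are heads 1 and 2. We write $W$ for the largest absolute entry of $A_P$ and $A_Q$.

### 2.3 Transformer Construction for Pruned DFS

**Definition 1 (pruned DFS).** Given costs $w\in(0,\infty)^k$ and a budget $\tau\ge0$, the *score* of node $u$ is $s_u=\tau-\sum_iw_{u_i}$. On first reaching an internal node $u$, the agent *opens* it with probability $\sigma(s_u)$. If it opens $u$, it visits children $1,\dots,k$ in order and then goes up. Otherwise it goes up at once, as it does at a wrong leaf. A history is *regular* if this policy can produce it.

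The agent steps into every child of an opened node, even a child that it will abandon immediately. This convention makes finished subtrees cancel. Define $Dw\in\mathbb R^{\mathcal A}$ by
$$
(Dw)_1=w_1,\qquad (Dw)_j=w_j-w_{j-1}+w_k\quad(2\le j\le k),\qquad (Dw)_{\mathtt{up}}=-w_k .
$$

**Lemma 1 (cancellation).** *If a regular history first reaches $u$ at step $h$, then $\sum_{i=1}^{h-1}(Dw)_{a_i}=\sum_iw_{u_i}$.*

Given $\alpha\ge1$ and a margin $0<M\le\alpha\min_jw_j$, set
$$
\begin{aligned}
&A_B(0,n)=\ln\alpha,\quad A_B(n,n)=b,\quad A_C=bI,\quad A_Q(\mathtt{up},\times)=\tau+M,\\
&A_P(1,0)=\tau,\quad A_P(1,a)=-\alpha(Dw)_a,\\
&A_P(i,0)=-4kM,\quad A_P(i,j)=-M+2(i-1)M\big(\mathbf 1\{j=i-1\}-\mathbf 1\{j=i\}\big).
\end{aligned}\tag{2}
$$
Here $n$ is any name, $a\in\mathcal A$, $2\le i\le k$ and $j\in[k]$. All other entries are zero, and $b$ is any number with $e^b\ge5W\alpha^2$.

**Lemma 2 (simulation).** *Consider the transformer (2) at a regular history with $h\le\alpha$. Its next action breaks regularity with probability at most $ke^{2-M}$. If it has just reached an internal node $u$ for the first time, then*
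$$\phi_h(1)=\omega_hs_u,\qquad |\phi_h(\mathtt{up})|\le\frac1\alpha,\qquad\text{where }\ \omega_h=\frac{\alpha}{\alpha+h-1}\ge\frac12 .$$

Head 1 thus plays two roles.

- At a node seen before, it attends to the actions taken there and selects the next child.
- At a new node no name matches, so it weights all past actions equally. By Lemma 1 this average carries the score of the path.

In the constructions of Yang et al., the contribution of non-matching tokens is an error term. Here it stores the pruning statistic.

**Theorem 1 (transformer construction for pruned DFS).** *Let $\delta,\epsilon\in(0,1)$ and $S=\lceil16/(\rho\delta)\rceil$. There is a transformer (2) with $W=O(S\ln(S/\epsilon))$ such that, on every full $k$-ary tree and for every goal with $p(g)\ge\delta$,*
$$\Pr(T\le S)\ge1-\epsilon .$$

The bound does not depend on the size or shape of the tree. On perfect trees it determines the best possible return.

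**Corollary 1 (optimal discounted return).** *Fix a non-uniform $p$ and $z\in\mathbb R$, and let $\ln\frac1{1-\gamma}=LH+z\sqrt{LV}$. On $\mathcal P_L$, as $L\to\infty$,*
$$\sup_{\text{all policies}}J_\gamma\to\Phi(z),\qquad\sup_{\text{transformers (1)}}J_\gamma\to\Phi(z),\qquad J_\gamma(\text{ranked DFS})\to0,$$
*where $\Phi$ is the standard normal distribution function.*

The proofs are in Appendix C.

## 3 Training Dynamics and Generalization of Transformers

Theorem 1 writes $p$ into the weights. We now let the agent learn the costs from reward. The learner knows $k$, $L$, $\rho$ and a target accuracy $\epsilon\le\rho/16$. It does not know $p$, its entropy, or the ranking of its entries.

### 3.1 Training Environment and Policy Gradient

**Initialization.** We train on $\mathcal P_L$. Define the constants
$$\underline w=2\ln(k+1),\qquad\Lambda=\frac{\underline w\ln k}{\rho},\qquad\overline w=\frac{2\Lambda}{\rho}\ln\frac1\rho,\qquad\tau_0=\ln\frac8\epsilon,$$
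and the polytope
$$\mathcal W=\Big\{w\in[\underline w,\overline w]^k:\ \tfrac1k\textstyle\sum_jw_j\ge\Lambda\Big\}.$$
We use (2) with $\tau=\Lambda(L-1)+\tau_0$, $\alpha=k^{4L}$, $M=2\ln\alpha$, and one value of $b$ that is valid on all of $\mathcal W$. The initial costs are $w_j=\Lambda$. Every internal node then has score at least $\tau_0$, so the initial agent is a nearly exhaustive DFS.

**Training with policy gradient.** We train the $k+1$ entries $x=(A_P(1,a))_{a\in\mathcal A}$ and freeze the rest. The update is
$$
x\leftarrow\Pi_{\mathcal X}\big(x+\eta\nabla_xJ_\gamma\big),\qquad\nabla_xJ_\gamma=\mathbb E\Big[\gamma^{T-1}\sum_h\nabla_x\ln\pi_h(a_h)\Big], \tag{3}
$$
where $\Pi_{\mathcal X}$ is Euclidean projection onto $\mathcal X=\{-\alpha Dw:w\in\mathcal W\}$. As in Yang et al., expectations are exact.

### 3.2 Discount-wise Curriculum Training

The curriculum halves the agent's time horizon whenever it performs well. Start with $\gamma=\exp(-\epsilon/(8k^L))$. In each iteration:

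1. if $J_\gamma\ge1-\epsilon$, save $(w,\gamma)$ as a *checkpoint* and replace $\gamma$ by $\gamma^2$;
2. otherwise, take one step of (3).

**Theorem 2 (discount-wise curriculum training).** *There are $\eta_0,C,L_0>0$, depending only on $k,\rho,\epsilon$, with the following property. Let $L\ge L_0$ and $\eta=\eta_0\alpha^2/L^4$. After $CL^9$ iterations, the latest checkpoint satisfies*
$$J_\gamma\ge1-\epsilon,\qquad\frac1{\ln(1/\gamma)}\le\exp\big(LH+C\sqrt{L\ln L}\big).$$
*In particular, with probability at least $1-2\epsilon$ it finds the goal within $1+\exp(LH+C\sqrt{L\ln L})$ steps.*

By Proposition 1 the exponent $H$ is optimal among all policies, including those that know $p$. The agent never changes the order in which it tries children, so the whole gain comes from pruning.

The proof compares the two effects of opening a node near the pruning frontier. The agent may find the goal there, which matters only at nodes of probability at least about $e^{-LH}$. It also loses time, which matters only at nodes of smaller probability, since there are too few of the others. Moving $w$ toward a multiple of $(\ln(1/p_j))_j$ opens the first kind and closes the second.

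**Theorem 3 (depth generalization).** *In the setting of Theorem 2, let $w$ be the costs of that checkpoint. For any $L'\ge L$, form (2) from the same $w$, with budget $\frac{L'}{L}(\tau+\sqrt{L\ln L})$, $\alpha=k^{4L'}$ and $M=2\ln\alpha$. On $\mathcal P_{L'}$, with probability at least $1-\epsilon$,*
$$\frac{\ln T}{L'}\le H+C\sqrt{\frac{\ln L}{L}} .$$

Training at one sufficiently large depth therefore gives an exponent as close to $H$ as desired at all greater depths. Both theorems are proved in Appendix A.

## 4 Extension to Bounded Weights

For fixed $k$, the DFS constructions of Yang et al. need value weights only logarithmic in the number of node names. The weights in Theorem 1 are about as large as the search time. We show that large weights are unavoidable.

Call $A_B$ *symmetric in names* if $A_B(0,n)=b_0$, $A_B(n,n)=b_1$ and $A_B(n',n)=b_2$ for all distinct names $n,n'$. This covers their constructions and ours. By symmetry, it also covers every iterate of exact policy gradient on $\mathcal P_L$ from zero initialization.

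**Theorem 4 (weights versus search time).** *Let $A_B$ be symmetric in names, let $A_C$ be arbitrary, and let the entries of $A_P,A_Q$ be bounded in absolute value by $W\ge1$. If $\Pr(T\le S)\ge1/2$ on $\mathcal P_L$, then*
$$\ln S\ \ge\ L\ln k-\Big(\frac{\ln k}{H}-1\Big)\min\{\ln W,LH\}-C\sqrt L .$$

The attention scores are unrestricted, so sharper attention cannot replace large values. For fixed non-uniform $p$, search time $e^{LH+o(L)}$ requires $W\ge e^{LH-o(L)}$. Theorem 1 attains that time with $W=e^{LH+o(L)}$. The proof is in Appendix B.

## 5 Conclusion

The two-head search transformer can track the likelihood of its current path through the histogram of its past actions. This allows search at the entropy limit, and discounted policy gradient learns branch costs that reach the limit.

The training result has a limited scope. It starts from a constructed DFS agent, trains $k$ degrees of freedom with exact gradients, and maintains the cancellation of Lemma 1 by projection. We do not show that unconstrained training from zero discovers the cancellation. We also leave open whether Theorem 4 is tight between its two endpoints.

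## A Proof of Convergence and Generalization

### A.1 Notation and Key Lemmas

Throughout, $L$ is sufficiently large and $w\in\mathcal W$. Sums and counts over $u$ run over internal nodes, so $\sum_up(u)=L$. Put $\kappa=2k\ln(1/\gamma)$.

We realize pruned DFS by independent *gates* $X_u\sim\mathrm{Bernoulli}(q_u)$, where $q_u=\sigma(s_u)$. Scores rise by at least $\underline w\ge\ln9$ with each step toward the root. Hence
$$\Pr(X_v=0\text{ for some }v\preceq u)\le\tfrac98e^{-s_u}. \tag{4}$$

We use the following quantities.

- $Y_v=\sum_{u\succeq v}\prod_{v\preceq u'\preceq u}X_{u'}$ is the number of nodes opened in a tour started at $v$, and $m_v=\mathbb E[Y_v\mid X_v=1]$.
- $Y_{<g}$ is the sum of $Y_v$ over the left siblings $v$ of the nodes on the path to $g$. It is at most $Z=\sum_uX_u$.
- $N_v(s)=\#\{u\succeq v:s_u\ge s\}$. We write $N(s)$ when $v$ is the root and $N_1(s)$ when $v$ is its first child.
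- $\bar s=\tau_0+\overline w+1$.

If every ancestor of $g$ is opened, then $T=\sum_i(2g_i-1)+2kY_{<g}$. The count $Y_{<g}$ does not involve the gates of those ancestors. So the return of pruned DFS is
$$F(w)=\sum_gp(g)\,\beta_g\,r_g\,\mathbb Ee^{-\kappa Y_{<g}},\qquad r_g=\prod_{u\prec g}q_u, \tag{5}$$
where $\beta_g=\gamma^{\sum_i(2g_i-1)-1}\in[e^{-\kappa L},1]$.

The function $F$ is multilinear in $(q_u)$. Write $\partial F/\partial q_u=\Gamma_u-\Delta_u$. The *gain* $\Gamma_u$ comes from differentiating $r_g$, and the *delay* $\Delta_u$ from differentiating the expectation. Then
$$0\le\Gamma_u\le p(u),\qquad0\le\Delta_u\le\kappa m_u. \tag{6}$$

Finally, set
$$K=LH+4\ln(1/\rho)\sqrt{L\ln L},\qquad\kappa_\star=e^{-K-\sqrt L}.$$

**Lemma 3 (transfer).** *The trajectory laws of the transformer and of pruned DFS are within total variation distance $CL^2k^{-L}$. Moreover, $|J_\gamma-F|+\|\nabla_wJ_\gamma-\nabla F\|\le CL^2k^{-L}$.*

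**Lemma 4 (counting).** *For every $R\ge0$:*

1. *$N(-R)\le Ce^{R/2}N(0)$ and $\mathbb EZ\le CN(0)$.*
2. *$\sigma'(s_u)m_u\le C$ for all $u$, and $\sum_{|s_u|\ge R}\sigma'(s_u)m_u\le Ce^{-R/2}N(0)$.*
3. *$N(0)\le CN_1(\bar s)$.*

The proofs of Lemma 3 and Lemma 4(1) apply to any budget in $[0,CL]$.

**Lemma 5 (size and smoothness).** *Suppose $F(w)\ge1-4\epsilon$. Then:*

1. *The parent of the goal has nonnegative score with probability at least $1/2$.*
2. *$\kappa N(0)\le C$.*
3. *At every $w'\in\mathcal W$ with $\|w'-w\|_\infty\le1/L$, we have $\|\nabla F\|\le CL^2$ and $\|\nabla^2F\|\le CL^4$.*

**Lemma 6 (the frontier carries gradient).** *Suppose $\kappa\le\kappa_\star$ and $1-4\epsilon\le F(w)\le1-\epsilon/2$. Let $\mathcal B=\{u:0\le s_u\le\bar s+\overline w\}$. Then*
$$\sum_{u\in\mathcal B}\sigma'(s_u)(\Gamma_u+\Delta_u)\ge cL^{-2}.$$

**Lemma 7 (an ascent direction).** *Suppose in addition that $K\le(L-1)\ln k$. Let $w^\star_j=(\tau/K)\ln(1/p_j)$. Then $w^\star\in\mathcal W$ and*
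$$\langle\nabla F(w),w^\star-w\rangle\ge cL^{-2}.$$

### A.2 Proof of Theorem 2

**Step 1: the first checkpoint.** An episode has at most $4k^L$ steps. At initialization, discounting therefore costs at most $\epsilon/2$. By (4), closed gates cost at most $9\epsilon/64$. Lemma 3 gives $J_\gamma\ge1-\epsilon$, so the first iteration saves a checkpoint with $\kappa=\kappa_0=\epsilon k^{1-L}/4$.

It suffices to reach a checkpoint with $\kappa>\kappa_\star/2$, since later checkpoints have larger $\kappa$. We may thus assume $\kappa_0\le\kappa_\star/2$. For large $L$ this implies $K\le(L-1)\ln k$.

**Step 2: progress in one update.** Suppose $\kappa\le\kappa_\star$, $F(w)\ge1-4\epsilon$ and $J_\gamma<1-\epsilon$. Lemma 3 gives $F(w)\le1-\epsilon/2$, so Lemma 7 applies.

The map $D$ is injective, and $\mathcal X$ lies in its range. Gradient components orthogonal to that range do not affect the projection. Hence (3) is projected gradient ascent on $\mathcal W$ for the inner product $\langle Dw,Dw'\rangle$, with step size $\eta'=\eta_0L^{-4}$. We use this inner product for the rest of the step, which changes our bounds only by constants.

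Let $G$ be the gradient of $J_\gamma$ and let $w+d$ be the next iterate. The projection satisfies
$$\langle\eta'G-d,\ v-w-d\rangle\le0\qquad\text{for all }v\in\mathcal W.$$
Taking $v=w$ gives $\|d\|^2\le\eta'\langle G,d\rangle$. Taking $v=w^\star$, and using Lemmas 3 and 7 and the bounded diameter of $\mathcal W$, gives
$$cL^{-2}\le\langle G,w^\star-w\rangle\le\langle G,d\rangle+\frac{C\|d\|}{\eta'}\le\langle G,d\rangle+C\sqrt{\frac{\langle G,d\rangle}{\eta'}} .$$
Therefore $\langle G,d\rangle\ge c\eta_0L^{-8}$.

Also $\|d\|\le\eta'\|G\|=O(L^{-2})$, so Lemma 5(3) applies on the whole segment from $w$ to $w+d$. For a small enough constant $\eta_0$,
$$F(w+d)-F(w)\ge\langle G,d\rangle-CL^4\|d\|^2-CL^2k^{-L}\ge\tfrac12\langle G,d\rangle-CL^2k^{-L}\ge cL^{-8}.$$

**Step 3: the curriculum.** Squaring $\gamma$ doubles $\kappa$. Since $1-t^2\le2(1-t)$, each stage begins with $J_\gamma\ge1-2\epsilon$, and hence with $F\ge1-3\epsilon$.

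If $\kappa\le\kappa_\star$, Step 2 shows that $F$ rises by $cL^{-8}$ per update until the next checkpoint. Such a stage lasts $O(L^8)$ iterations. After $O(L)$ stages we have a checkpoint with $\kappa>\kappa_\star/2$.

Finally, the return is below $1/e$ whenever $T>1+1/\ln(1/\gamma)$. At a checkpoint this event has probability at most $\epsilon/(1-1/e)\le2\epsilon$. ∎

### A.3 Proof of Theorem 3

By Lemma 3 at depth $L'$, it suffices to analyze pruned DFS. At the checkpoint $F\ge1-2\epsilon$, so Lemma 5 applies at depth $L$.

**The goal is found.** Lemma 5(1) and Chebyshev's inequality give $L\sum_jp_jw_j\le\tau+C\sqrt L$. At depth $L'$, the goal's score therefore has mean at least
$$\frac{L'}{L}\big(\sqrt{L\ln L}-C\sqrt L\big)\ge\tfrac12\sqrt{L'\ln L},$$
and variance at most $CL'$. By Chebyshev's inequality and (4), all ancestors of the goal are opened with probability $1-O(1/\ln L)$.

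**Few nodes are opened.** For $\nu\in\mathbb R^k_{\ge0}$, let $|\nu|=\sum_j\nu_j$ and $\mathsf h(\nu)=|\nu|\ln|\nu|-\sum_j\nu_j\ln\nu_j$. For integer $\nu$, the number of words with letter counts $\nu$ lies between $(|\nu|+1)^{-k}e^{\mathsf h(\nu)}$ and $e^{\mathsf h(\nu)}$ (Cover and Thomas, 2006, Theorem 11.1.3).

Let $\nu'$ be the letter counts of an internal node of nonnegative score in the deep tree. Let $\nu=\lfloor(L/L')\nu'\rfloor$, rounded coordinatewise. Words with counts $\nu$ are internal nodes of the training tree, with score at least $-\sqrt{L\ln L}$. Lemmas 4(1) and 5(2) give
$$e^{\mathsf h(\nu)}\le L^kN\big(-\sqrt{L\ln L}\big)\le CL^ke^{\sqrt{L\ln L}}/\kappa\le\exp\big(LH+C\sqrt{L\ln L}\big).$$

The function $\mathsf h$ is homogeneous of degree one, and the rounding changes it by $O(\ln L)$. Hence $\mathsf h(\nu')\le L'(H+C\sqrt{\ln L/L})$. There are at most $(L')^k$ choices of $\nu'$. So the deep tree has at most $\exp(L'(H+C\sqrt{\ln L/L}))$ internal nodes of nonnegative score.

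On success, $T\le2kZ$. Lemma 4(1) at depth $L'$ and Markov's inequality finish the proof. ∎

### A.4 Proof of Key Lemmas

#### A.4.1 Proof of Lemma 3

Let $\bar h=4k^L$ bound the episode length. Note that $|s_u|\le CL$, $\|\nabla s_u\|\le L$ and $e^{-M}=\alpha^{-2}$.

By Lemma 2, at a regular history the two action laws differ by at most $CL\bar h/\alpha$. The trajectory laws, and hence the returns, differ by at most $CL\bar h^2/\alpha$.

The two gradients are the expectations of $\gamma^{T-1}\Psi$ and $\gamma^{T-1}\Psi'$ under the respective laws, where
$$\Psi=\sum_h\big(\mathbf 1\{a_h=1\}-\pi_h(1)\big)\nabla_w\phi_h(1),\qquad\Psi'=\sum_{u\text{ reached}}(X_u-q_u)\nabla s_u .$$
We always have $\|\nabla_w\phi_h(1)\|\le C\alpha$. Irregular trajectories have probability at most $C\bar h/\alpha^2$, so they contribute at most $C\bar h^2/\alpha$.

Now consider a regular trajectory. At a first arrival at an internal node $u$, we have $\nabla_w\phi_h(1)=\omega_h\nabla s_u$. The corresponding terms of $\Psi$ and $\Psi'$ then differ by at most $CL^2\bar h/\alpha$. At any other step, action $1$ would break regularity, so the term of $\Psi$ is at most $C/\alpha$.

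Thus $\|\Psi-\Psi'\|\le CL^2\bar h^2/\alpha$ and $\|\Psi'\|\le L\bar h$. The gradients differ by at most $CL^2\bar h^3/\alpha\le CL^2k^{-L}$. ∎

#### A.4.2 Proof of Lemma 4

A node $u\succ v$ with $s_u\ge s-\underline w$ has a parent of score at least $s$. Hence $N_v(s-\underline w)\le1+kN_v(s)$. Iterating, and using $\underline w=2\ln(k+1)$,
$$N_v(s-R)\le(k+1)e^{R/2}\max\{1,N_v(s)\}. \tag{7}$$
Summing over unit intervals of scores gives
$$\sum_{u\succeq v,\ s_u\le-R}e^{s_u}\le\sum_{i\ge0}e^{-R-i}N_v(-R-i-1)\le Ce^{-R/2}\max\{1,N_v(0)\}. \tag{8}$$
Since $N(0)\ge1$ and $q_u\le\min\{1,e^{s_u}\}$, part 1 follows.

Next, (8) gives $m_v\le1+\sum_{u\succ v}q_u\le C\max\{1,N_v(0)\}$. If $s_v<0$, then $N_v(0)=0$. Otherwise $N_v(s_v)=1$, and (7) gives $N_v(0)\le Ce^{s_v/2}$. So $\sigma'(s_v)m_v$ is at most $Ce^{-s_v/2}$ for $s_v\ge0$, and at most $Ce^{s_v}$ for $s_v<0$. With (8), this proves part 2.

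Replacing the first letter of a word by $1$ changes its score by at most $\overline w$. Hence $N(0)\le1+kN_1(-\overline w)$. For large $L$ we have $N_1(\bar s)\ge1$, and (7) gives part 3. ∎

#### A.4.3 Proof of Lemma 5

**Part 1.** If the parent of $g$ has negative score, then $r_g\le1/2$. By (5), such goals have mass at most $8\epsilon\le1/2$.

**Part 2.** Goals with $g_1\ne1$ have mass at least $\rho$ and satisfy $Y_{<g}\ge Y_1$. Hence
$$1-\mathbb Ee^{-\kappa Y_1}\le4\epsilon/\rho\le1/4.$$
By (4) and $\bar s\ge2$, each node counted by $N_1(\bar s)$ contributes to $Y_1$ with probability at least $3/4$. Markov's inequality, applied to the number that do not contribute, gives $\Pr(Y_1\ge N_1(\bar s)/2)\ge1/2$. So $1-e^{-\kappa N_1(\bar s)/2}\le1/2$, that is, $\kappa N_1(\bar s)\le2\ln2$. Now apply Lemma 4(3).

**Part 3.** Passing from $w$ to $w'$ changes every score by at most $1$. By Lemma 4(1), $\kappa N(0)\le C$ still holds at $w'$. By Lemma 4(2),
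$$\Xi=\kappa\sum_u\sigma'(s_u)m_u\le C .$$

Fix $g$ and let $\varphi=\mathbb Ee^{-\kappa Y_{<g}}$, a multilinear function of $(q_u)$. Its derivatives are expected finite differences, so $|\partial_u\varphi|\le\kappa m_u$. For second derivatives there are two cases.

- If $u,v$ are incomparable, switching on their gates adds increments $I_u$ and $I_v$ to $Y_{<g}$. These are bounded by independent subtree counts with means $m_u$ and $m_v$. The second difference is at most $(1-e^{-\kappa I_u})(1-e^{-\kappa I_v})$, so $|\partial_u\partial_v\varphi|\le\kappa^2m_um_v$.
- If $u\prec v$, then $|\partial_u\partial_v\varphi|\le\kappa m_v$. Indeed, either $\varphi$ does not involve $X_u$, or $X_v$ is irrelevant when $X_u=0$.

Using $|\sigma''|\le\sigma'\le1$ and $\|\nabla s_u\|\le L$, we obtain
$$\|\nabla\varphi\|\le L\Xi,\qquad\|\nabla^2\varphi\|\le L^2(\Xi+\Xi^2+2L\Xi).$$
The factor $r_g$ is a product of $L$ sigmoids, so $\|\nabla r_g\|\le L^2$ and $\|\nabla^2r_g\|\le L^4$. The product rule in (5) completes the proof. ∎

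#### A.4.4 Proof of Lemma 6

**Step 1: single nodes.** Lemmas 4(1) and 5(2) give $\kappa\mathbb EZ\le C$, and $\kappa L=o(1)$. By Jensen's inequality, $\mathbb Ee^{-\kappa Y_{<g}}\ge c$. This remains true after conditioning on the values of any $L$ gates.

Let $u\in\mathcal B$. Then $\sigma'(s_u)\ge c$. By (4), the gates of all proper ancestors of $u$ equal $1$ with probability at least $7/8$. Hence
$$\Gamma_u\ge c\,p(u)\qquad\text{if }u\in\mathcal B\text{ and }|u|=L-1. \tag{9}$$

Now let $u\in\mathcal B$ with $u\succeq1$. On the same event, switching on $X_u$ raises $Y_{<g}$ by at least $1$ for every $g$ with $g_1\ne1$. Also
$$\sum_{g_1\ne1}p(g)\beta_gr_g\ge F-p_1\ge\rho/2 .$$
Hence
$$\Delta_u\ge c(1-e^{-\kappa})\ge c\kappa\qquad\text{if }u\in\mathcal B\text{ and }u\succeq1. \tag{10}$$

**Step 2: a hybrid bound.** Let $u$ be a random word of fixed length less than $L$, with independent letters. We claim
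$$\Pr(u\in\mathcal B)\ge\tfrac1L\Pr(s_u\ge0)\Pr(s_u<\bar s). \tag{11}$$
Take an independent copy $u'$ and turn $u$ into $u'$ one letter at a time. This produces at most $L$ words, each distributed as $u$. Consecutive scores differ by at most $\overline w$. If $s_u\ge0$ and $s_{u'}<\bar s$, the first word of score at most $\bar s+\overline w$ lies in $\mathcal B$. A union bound proves (11).

**Step 3: two cases.** Let $f=\sum_gp(g)(1-r_g)$. By (5),
$$\epsilon/2\le1-F\le f+\kappa L+\kappa\mathbb EZ .$$
So either $f\ge\epsilon/4$ or $\kappa\mathbb EZ\ge\epsilon/8$.

*Case 1: $f\ge\epsilon/4$.* Let $u$ be the parent of the goal. By (4), $f\le\Pr(s_u<\bar s)+\frac98e^{-\bar s}$, so $\Pr(s_u<\bar s)\ge\epsilon/8$. Lemma 5(1) and (11) give $\Pr(u\in\mathcal B)\ge\epsilon/(16L)$. The lemma follows from (9).

*Case 2: $\kappa\mathbb EZ\ge\epsilon/8$.* Let $\mathcal U$ be the set of nodes counted by $N_1(\bar s)$. Lemma 4 gives $\kappa|\mathcal U|\ge c$. By (10), it suffices to find $c|\mathcal U|/L^2$ nodes $u\in\mathcal B$ with $u\succeq1$.

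The set $\mathcal U$ is a subtree rooted at node $1$, so its nodes have $(k-1)|\mathcal U|+1$ children outside it. Suppose at most a quarter of $\mathcal U$ lies at level $L-1$. Then at least $(k-1-k/4)|\mathcal U|\ge|\mathcal U|/2$ of these children are internal. Their scores lie in $[\bar s-\overline w,\bar s)$, so they belong to $\mathcal B$.

Otherwise, let $u$ be uniform among the $k^{L-2}$ descendants of node $1$ at level $L-1$. Then $\Pr(s_u\ge0)\ge|\mathcal U|/(4k^{L-2})$. The constraint $\frac1k\sum_jw_j\ge\Lambda$ gives
$$\mathbb Es_u\le\tau_0+\Lambda\le\bar s-1 .$$
Since $s_u\ge-\overline wL$, it follows that $\Pr(s_u<\bar s)\ge1/(\bar s+\overline wL)$. Now (11) supplies the required nodes. ∎

#### A.4.5 Proof of Lemma 7

**Feasibility.** Let $\lambda=\tau/K$. From $\rho L\le K\le(L-1)\ln k$ we get
$$1\le\Lambda/\ln k\le\lambda\le2\Lambda/\rho .$$
Hence $w^\star\in[\underline w,\overline w]^k$. Jensen's inequality gives $\frac1k\sum_jw_j^\star\ge\lambda\ln k\ge\Lambda$. Thus $w^\star\in\mathcal W$.

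**Alignment.** The scores under $w^\star$ are $s_u^\star=\lambda(K+\ln p(u))$, and $|s^\star_u-s_u|\le\overline wL$. Since scores are affine in $w$,
$$\langle\nabla F,w^\star-w\rangle=\sum_u\sigma'(s_u)\Gamma_u\,(s_u^\star-s_u)+\sum_u\sigma'(s_u)\Delta_u\,(s_u-s_u^\star). \tag{12}$$
Call $\sigma'(s_u)\Gamma_u$ and $\sigma'(s_u)\Delta_u$ the *masses* of these terms. Let $R=8\ln L$. We set aside three groups of terms.

- *Terms with $|s_u|\ge R$.* By (6) and Lemmas 4(2) and 5(2), their mass is at most $Le^{-R}+Ce^{-R/2}=O(L^{-4})$.
- *Gain terms with $s_u^\star<R+1$.* Here $\ln(1/p(u))>K-R-1$. By (6) and Hoeffding's inequality, their mass is at most
$$L\Pr\Big(\ln\tfrac1{p(g)}>LH+2\ln(1/\rho)\sqrt{L\ln L}\Big)\le L^{-7}.$$
- *Delay terms with $s_u^\star>-R-1$.* Here $p(u)>e^{-K-R-1}$, so there are at most $Le^{K+R+1}$ such nodes. Each has mass at most $C\kappa_\star$, by (6) and Lemma 4(2). The total is $O(L^9e^{-\sqrt L})$.

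Together these groups have mass $O(L^{-4})$ and contribute at least $-O(L^{-3})$ to (12).

In every remaining term, the score difference multiplying the mass is at least $1$. By Lemma 6, the remaining terms have mass at least $cL^{-2}-O(L^{-4})$. Hence (12) is at least $cL^{-2}$ for large $L$. ∎

## B Proof of Proposition 1 and Theorem 4

The *blank run* of a policy is its trajectory when every leaf is labeled $\times$. An episode agrees with the blank run until the goal is reached. Therefore
$$\Pr(T\le S)=\mathbb E\sum_gp(g)\,\mathbf 1\{\text{the blank run visits }g\text{ within }S\text{ actions}\}. \tag{13}$$

### B.1 Proof of Proposition 1

At most $S$ leaves are visited in (13). Those with $p(g)<e^{-x}$ contribute at most $Se^{-x}$, which gives part 1.

For part 2, the blank run must visit all leaves almost surely. Since it cannot re-enter a subtree, its first $k^d$ leaves are those of a single subtree of height $d$. Their mass is at most $(1-\rho)^{L-d}$. ∎

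### B.2 Proof of Theorem 4

By adjusting $C$, we may assume that $L$ is large. By Chebyshev's inequality, there is a constant $C_1$ such that at each level $\ell\le L$, the nodes with $p(v)>e^{-\ell H+C_1\sqrt L}$ have total mass at most $1/8$. Fix
$$\ell=\Big\lceil\frac{\ln W+(C_1+1)\sqrt L}{H}\Big\rceil,\qquad p_0=e^{-\ell H+C_1\sqrt L}\le\frac{e^{-\sqrt L}}W .$$

If $\ell\ge L$, the claim reduces to $\ln S\ge LH-C\sqrt L$, which follows from Proposition 1. So assume $d=L-\ell\ge1$. Call the subtrees rooted at level $\ell$ *blocks*, and stop the blank run after $S$ actions.

**Step 1: the policy is nearly frozen within a block.** Suppose the run enters a block at step $h_0\ge2$. Let $\xi=1/(WL)$. Call a step in this block *early* if the running count of each label, $0$ and $\times$, is at most $1+\xi$ times its value at step $h_0$.

Define a policy $\bar\pi$ inside the block by deleting tokens from (1). In head 1, keep the tokens with $i<h_0$ and those with $n_i=n_h$. In head 2, keep the tokens with $i\le h_0$. By symmetry in names, given the history at entry, $\bar\pi$ depends only on the current label and on the set of children tried at the current node.

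At an early step, head 1 loses at most $\xi h_0\le2\xi(h_0-1)$ tokens of weight $e^{b_2}$, and keeps $h_0-1$ tokens of that weight. Head 2 loses at most $\xi$ times the weight it keeps. So each logit changes by at most $6W\xi=6/L$. The action probabilities of $\pi$ and $\bar\pi$ therefore agree within a factor $e^{\pm12/L}$.

**Step 2: a frozen policy cannot prune.** Define an auxiliary tour of the block. It follows $\pi$ at early steps and $\bar\pi$ afterwards, replaces illegal actions by $\mathtt{up}$, and has no time limit. Let $q_j$ now denote the probability that $\bar\pi$, with the same replacement, ever tries child $j$ of an internal node.

Trying child $j$ takes at most $k$ decisions at that node, and all excursions return. So, given any past at arrival, the auxiliary tour tries child $j$ with probability within $e^{\pm12k/L}$ of $q_j$. It therefore reaches the leaf with relative address $u\in[k]^d$ with probability within $e^{\pm12k}$ of $\prod_iq_{u_i}$.

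For the block rooted at $v$, let $x_v$ be the share of its prior mass that the auxiliary tour visits. Let $z_v$ be the share of its leaves that it visits. Put $\mu=\sum_jp_jq_j$ and $\nu=\frac1k\sum_jq_j$. Conditionally on the history at entry,
$$\mathbb Ex_v\le e^{12k}\mu^d,\qquad\mathbb Ez_v\ge e^{-12k}\nu^d .$$

We claim that $\nu\ge\mu^C$. If $1-\mu\le\rho/2$, then
$$\nu\ge1-(1-\mu)/\rho\ge e^{-2(1-\mu)/\rho}\ge\mu^{2/\rho}.$$
Otherwise $\mu\le e^{-\rho/2}$, and $\nu\ge\mu/k\ge\mu^{1+2\ln k/\rho}$.

Thus $\mathbb Ex_v\ge1/8$ implies $\mathbb Ez_v\ge c$. In all cases,
$$\mathbb Ex_v\le\tfrac18+C\,\mathbb Ez_v. \tag{14}$$
Set $x_v=z_v=0$ for blocks that are not entered. Then (14) also holds without conditioning.

**Step 3: summing over blocks.** Couple each auxiliary tour with the true run. They agree unless the block is *bad*, meaning that the run ends in it or takes a step in it that is not early.

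Blocks occupy disjoint time intervals. In each bad block of the second kind, some label count leaves zero or grows by a factor above $1+\xi$. The counts are $O(k^L)$, so there are at most $CWL^2$ bad blocks. In particular,
$$\sum_vz_v\le Sk^{-d}+CWL^2 .$$

In (13), separate the blocks with $p(v)>p_0$, the other bad blocks, and the rest. By (14),
$$\frac12\le\frac18+Cp_0WL^2+\sum_{v:\,p(v)\le p_0}p(v)\,\mathbb Ex_v\le\frac14+Cp_0\big(Sk^{-d}+WL^2\big).$$
Since $p_0WL^2=o(1)$, we get $S\ge ck^d/p_0$. That is,
$$\ln S\ge L\ln k-\ell(\ln k-H)-C\sqrt L .$$
Substituting $\ell$, and noting that $\ell<L$ implies $\ln W<LH$, proves the theorem. ∎

## C Proof of Construction

### C.1 Proof of Lemma 1

Telescoping gives
$$\sum_{j\le m}(Dw)_j=w_m+(m-1)w_k\qquad(m\in[k]). \tag{15}$$

We first show that the values $(Dw)_{a_i}$ sum to zero between the first arrival at a node and the moment just before the agent goes up from it. For a leaf or an unopened node there are no such actions. For an opened node, the actions inside its children's subtrees sum to zero by induction on height. The remaining actions are $1,\dots,k$ and $k$ copies of $\mathtt{up}$. By (15) they sum to $kw_k-kw_k=0$.

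Now consider the actions between the first arrival at a node and the first arrival at its child $m$. Apart from finished subtrees, they are $1,\dots,m$ and $m-1$ copies of $\mathtt{up}$. By (15) they sum to $w_m$. Adding along the path to $u$ proves the lemma. ∎

### C.2 Proof of Lemma 2

First let $b\to\infty$. Head 2 then adds $\tau+M$ to the logit of $\mathtt{up}$ at a wrong leaf, and adds nothing at an internal node.

**First arrival at a node $u$.** No name matches. Head 1 gives weight $\alpha$ to the filler and weight $1$ to every past action, whatever the value of $b$. By Lemma 1,
$$\phi_h(1)=\frac{\alpha\tau-\alpha\sum_{i=1}^{h-1}(Dw)_{a_i}}{\alpha+h-1}=\omega_hs_u\le\tau .$$
For $2\le i\le k$, the entries of row $i$ are at most $2kM$. Hence
$$\phi_h(i)\le-4kM\omega_h+2kM(1-\omega_h)\le-M .$$
At an internal node, actions $2,\dots,k$ therefore trail $\mathtt{up}$ by at least $M$. At a wrong leaf, all downward actions do.

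**Return to a node after trying children $1,\dots,m$.** Head 1 averages columns $1,\dots,m$ of $A_P$. By (15), $\phi_h(1)\le-\alpha\min_jw_j\le-M$. For $i\ge2$, the logit is $M$ if $i=m+1$ and $-M$ otherwise. The logit of $\mathtt{up}$ is $0$. So child $m+1$ leads by at least $M$ if $m<k$, and $\mathtt{up}$ leads by at least $M$ if $m=k$.

**Finite $b$.** At a return, head 1 gives total attention at most $2\alpha e^{-b}$ to tokens that do not match. Head 2 always gives at most $\alpha e^{-b}$ to the other label. Each logit therefore differs from its limit by at most $5W\alpha e^{-b}\le1/\alpha\le1$. Every action that breaks regularity then has probability at most $e^{2-M}$. At a first arrival $\phi_h(1)$ is unchanged, because row $1$ of $A_Q$ is zero. ∎

### C.3 Proof of Theorem 1

Take
$$\alpha=S,\qquad M=2+\ln\frac{(k+1)S}{\epsilon},\qquad w_j=3M\ln\frac1{p_j},\qquad\tau=3M\ln\frac2\delta .$$
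Then $\alpha\min_jw_j\ge3MS\rho\ge M$ and $W=O(SM)$.

The scores are $s_u=3M\ln(2p(u)/\delta)$. Hence $\omega_hs_u\ge M$ when $p(u)\ge\delta$, and $\omega_hs_u\le-M$ when $p(u)\le\delta/4$.

Call a step an *error* if it breaks regularity, fails to open an internal node with $p(u)\ge\delta$, or opens one with $p(u)\le\delta/4$. By Lemma 2, the probability of an error in the first $S$ steps is at most $S(k+1)e^{2-M}=\epsilon$.

Let $n$ be the number of words with $p(u)>\delta/4$. They form a subtree of the infinite $k$-ary tree, with $(k-1)n+1$ children outside it. These children have total probability $1$, and each has probability above $\rho\delta/4$. So $(k-1)n\le4/(\rho\delta)$.

A tour without errors opens every ancestor of $g$ and at most $n$ nodes in all. It therefore reaches $g$ within $2kn\le16/(\rho\delta)\le S$ steps. ∎

### C.4 Proof of Corollary 1

By the central limit theorem, $\Pr(p(g)\ge e^{-x})\to\Phi(z)$ whenever $x=LH+z\sqrt{LV}+O(\ln L)$.

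For the upper bounds, let $S=L/(1-\gamma)$. Every policy has $J_\gamma\le\Pr(T\le S)+o(1)$. Proposition 1(1) with $x=\ln(LS)$ gives $J_\gamma\le\Phi(z)+o(1)$. Since $S=e^{LH+o(L)}$ and $H<\ln k$, Proposition 1(2) gives $J_\gamma\to0$ for ranked DFS.

For the lower bound, apply Theorem 1 with $\delta=L(1-\gamma)$ and $\epsilon=1/L$. Its step bound $S'=O(1/\delta)$ satisfies $\gamma^{S'}\to1$. Hence
$$J_\gamma\ge(1-1/L)\,\gamma^{S'}\Pr(p(g)\ge\delta)\to\Phi(z).\qquad∎$$
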